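# Which Signals Can Coordinate Team Variance Optimization? An Exact Criterion and the Cost of Removing the Coordinator

Claude

*Autonomous unpublished manuscript*

## Abstract

The team variance of $n$ players with separately controlled chains can be reduced by a decentralized policy iteration, provided that every player is told the current team mean in every iteration. We ask which other signals can replace this broadcast, and we answer the question for stable linear time-invariant protocols. A protocol that tracks the team mean exactly drives the players' improvements to zero in every game if and only if its tracking error is common to all players and is an autocorrelation sequence. Otherwise the policies cycle forever in some game. In particular, no exact linear protocol that passes information one hop per iteration works on an incomplete network, and no step size compensates for a delay of one iteration. The proof rests on a realization theorem: policy iteration can follow any generic periodic pattern of signals and means that satisfies one necessary inequality. We then allow the signal a bias $\varepsilon$. On paths, grids and bounded-degree expanders, the best response time of a safe protocol is of order $\sqrt{\chi/\varepsilon}$, where $\chi$ is the condition number of the network.

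**Keywords**: stochastic game, team variance, policy iteration, dynamic average consensus, decentralized optimization

## 1 Introduction

Long-run variance is not a standard criterion for Markov decision processes (MDPs), because its one-step cost contains the mean of the policy being evaluated. A successful remedy is to replace this mean by a parameter, the pseudo mean, and to alternate between improving the policy and updating the parameter. This idea underlies the policy iteration of Xia (2020), the block coordinate method of Zhang et al. (2021), and the global algorithms of Xia and Ma (2023).

The idea has also been carried over to several decision-makers. Hu and Xia (2025) treat teams with a common state and reward. Xia (2025) introduces the team variance of $n$ players with separately controlled chains and local observations. In that algorithm each player makes one policy improvement step per iteration, with the current team mean as pseudo mean, and the procedure stops after finitely many iterations. The team mean, however, is a global quantity. The convergence proof needs it to be collected from all players and returned without error or delay.

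Distributed optimization has standard substitutes for such a coordinator. Dynamic average consensus tracks a changing average through exchanges between neighbors (Zhu and Martínez, 2010). Consensus estimates and filtered broadcasts lead to equilibria of aggregative games under convexity and monotonicity assumptions (Parise et al., 2015; Koshal et al., 2016; Grammatico, 2017). Gradient methods tolerate bounded delays when the step size is small (Bertsekas and Tsitsiklis, 1989). These results do not cover policy iteration, whose response to a signal is discontinuous and depends on the previous policy. Policy iteration is known to oscillate under evaluation errors (Bertsekas and Tsitsiklis, 1996) and to have very long runs under fixed rewards (Fearnley, 2010; Zhong and Ye, 2026). We know of no description of the signal mechanisms under which it converges.

The closest ideas come from control theory. Counterclockwise systems (Angeli, 2006) and negative imaginary systems (Lanzon and Petersen, 2008) give sufficient conditions for feedback stability, which Martins et al. (2024) apply to population games. Converse theorems (Khong et al., 2024) construct a destabilizing linear system when such a condition fails. Our sufficient condition is of this type. For its converse, the destabilizing system has to be a team of finite ergodic MDPs running policy iteration, and constructing that team is the main difficulty.

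In this paper we keep the players of Xia (2025) unchanged and let an arbitrary stable linear protocol produce their signals. Our contributions are threefold. First, we prove that a single inequality describes the periodic behavior that policy iteration can exhibit under a generic varying pseudo mean (Theorem 2). Second, we derive a necessary and sufficient condition for a protocol to be safe in every game (Theorems 3 and 4). It shows that an exact linear protocol needs all-to-all communication within each iteration. Third, we give lower and upper bounds on the response time of safe local protocols with a small bias (Theorems 5 and 6). They agree up to constants on the standard network families.

Section 2 defines the game and the protocols. Section 3 contains the results and their proofs. Section 4 gives a small example with three microgrids, and Section 5 concludes.

## 2 Problem Formulation

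There are $n\ge2$ players. Player $i$ has a finite state space, a finite set of actions at each state, transition probabilities $p_i$, and a reward function $r_i$. All policies are stationary and deterministic.

**Assumption 1 (Separately controlled ergodic chains).** The transitions $p_i(s'|s,a)$ and rewards $r_i(s,a)$ depend only on the state and action of player $i$. Every policy of player $i$ induces an irreducible aperiodic chain.

For a policy $u_i$, let $\mu_i^{u_i}$ and $q_i^{u_i}$ be the long-run averages of $r_i$ and $r_i^2$. The *pseudo variance* at $y\in\mathbb R$ is the long-run average of $(r_i-y)^2$, that is,
$$J_i^{u_i}(y)=q_i^{u_i}-2y\mu_i^{u_i}+y^2 .$$
The *team mean* is $\bar\mu^u=\frac1n\sum_i\mu_i^{u_i}$, and the *team variance* is $J^u=\sum_iJ_i^{u_i}(\bar\mu^u)$.

A player who holds $u_i$ and receives a signal $y$ solves the Poisson equation
$$g(s)+J_i^{u_i}(y)=(r_i(s,u_i(s))-y)^2+\sum_{s'}p_i(s'|s,u_i(s))\,g(s')$$
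and adopts the policy
$$u_i'(s)\in\arg\min_a\Big\{(r_i(s,a)-y)^2+\sum_{s'}p_i(s'|s,a)\,g(s')\Big\}. \tag{1}$$
The current action is kept if it is a minimizer, and other ties are broken in a fixed order.

In iteration $l=0,1,\dots$, player $i$ receives a signal $y_{i,l}$ and moves from $u_i^{(l)}$ to $u_i^{(l+1)}$ by (1). We write $\mu_l,q_l,y_l\in\mathbb R^n$ for the vectors of means, second moments and signals, and $\bar\mu_l$ for the team mean. For any sequence, $\Delta x_l=x_{l+1}-x_l$. The *improvement* of player $i$ is
$$\gamma_{i,l}:=J_i^{u_i^{(l)}}(y_{i,l})-J_i^{u_i^{(l+1)}}(y_{i,l})=q_{i,l}-q_{i,l+1}+2y_{i,l}\,\Delta\mu_{i,l}. \tag{2}$$
We use two standard consequences of the performance difference formula for ergodic MDPs (Cao, 2007). First, $\gamma_{i,l}\ge0$, with equality exactly when the policy does not change. Second, a policy left unchanged by (1) minimizes the pseudo variance at $y$.

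Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top$. The algorithm of Xia (2025) uses $y_l=\Pi\mu_l$. We allow the following signals. Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the spectral norm.

**Assumption 2 (Linear protocol).** There are real $n\times n$ matrices $G$, $E_k$ and $R_l$, independent of the game, with $\sum_k\|E_k\|<\infty$ and $\sum_l\|R_l\|<\infty$, such that
$$y_l=G\mu_l-\sum_{k=1}^{l}E_k\,\Delta\mu_{l-k}+R_l\mu_0 . \tag{3}$$

Every exponentially stable linear time-invariant recursion whose initial state is linear in $\mu_0$ has this form. The matrix $G$ gives the signals at rest, $E_k$ is the tracking error $k$ iterations after a change, and $R_l$ describes the initialization.

A protocol is *exact* if $G=\Pi$. It is *local* on a connected graph of players if $(G-E_k)_{ij}=0$ whenever the distance between $i$ and $j$ exceeds $k$. This says that information crosses at most one edge per iteration.

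A protocol is *safe* if $\sum_l\gamma_{i,l}<\infty$ for every game, initial policy and player. It *cycles* if, for some game and initial policy, the joint policy is eventually periodic and $\liminf_l\gamma_{i,l}>0$ for every player. Our aim is to decide which protocols are safe.

## 3 Main Results

We begin by summing the improvements along a run. Fix weights $d\in\mathbb R^n$ and put $D=\operatorname{diag}(d)$. For a finitely supported sequence $\xi$ in $\mathbb R^n$ and for complex $z$ with $|z|=1$, define
$$Q(\xi)=\sum_l\xi_l^\top DG\xi_l+2\sum_l\sum_{k\ge1}\xi_l^\top DE_k\xi_{l-k},\qquad
\Phi(z)=DG+\sum_{k\ge1}\big(DE_kz^k+E_k^\top Dz^{-k}\big).$$
If $DG$ is symmetric, then $Q(\xi)$ is the average of $\hat\xi^*\Phi\hat\xi$ over the unit circle, where $\hat\xi(z)=\sum_l\xi_lz^l$. We call a nonzero vector $d\ge0$ a *certificate* if
$$DG\text{ is symmetric}\quad\text{and}\quad\Phi(z)\succeq0\ \text{ for all }|z|=1. \tag{4}$$

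With $\Omega=DG-G^\top D$, every sequence $x$ satisfies
$$2\Delta x_l^\top DGx_l=x_{l+1}^\top DGx_{l+1}-x_l^\top DGx_l-\Delta x_l^\top DG\Delta x_l+\Delta x_l^\top\Omega x_l. \tag{5}$$
Suppose that $\Omega=0$, and let $U_l=d^\top q_l-\mu_l^\top DG\mu_l$. Combining (2), (3) and (5) gives the *accumulated difference formula*
$$\boxed{\ \sum_{l<m}d^\top\gamma_l+Q(\Delta\mu_0,\dots,\Delta\mu_{m-1})=U_0-U_m+2\sum_{l<m}\Delta\mu_l^\top DR_l\mu_0.\ } \tag{6}$$
For $y_l=\Pi\mu_l$ and $d=\mathbf 1$, the quantity $U_l$ is the team variance, and (6) is the sum of the difference formulas of Xia (2025).

**Lemma 1.** *If $d$ is a certificate, then $DG\succeq0$. Moreover, $Gv=0$ implies $DE_kv=0$ and $v^\top DE_k=0$ for all $k$.*

*Proof.* The average of $\Phi$ over the circle is $DG$, so $DG\succeq0$. If $Gv=0$, the continuous nonnegative function $v^\top\Phi v$ has average zero. Hence it vanishes, and $\Phi(z)v=0$ for all $z$. The Fourier coefficients of $\Phi v$ give the claim. ∎

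**Theorem 1.** *A protocol with a certificate $d>0$ is safe. Suppose in addition that one of the following holds:*

*(i) $E_k=R_k=0$ for all large $k$;*

*(ii) $\Phi(z)\succeq cDG$ on the circle for some $c>0$, and the columns of every $R_l$ lie in the range of $G$.*

*Then in every game the policies stop changing after finitely many iterations. If $\mu$ is the final vector of means, the final policy of player $i$ minimizes the pseudo variance at $(G\mu)_i$.*

*Proof.* There are finitely many policies, so the right side of (6) is bounded in $m$. Both terms on the left are nonnegative, so both are bounded. This proves safety.

To prove stopping, it suffices to show that $d^\top\gamma_l$ takes finitely many values, since it tends to zero. In case (i) this holds because $y_l$ takes finitely many values.

In case (ii), the bound on $Q$ gives $\sum_l\Delta\mu_l^\top DG\Delta\mu_l<\infty$. The terms take finitely many values, so $G\Delta\mu_l=0$ for large $l$. For these $l$, the symmetry of $DG$, Lemma 1 and the condition on $R_l$ give $\Delta\mu_l^\top Dy_l=0$. Thus $d^\top\gamma_l=d^\top(q_l-q_{l+1})$ takes finitely many values.

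After the policies stop, $y_l\to G\mu$. The inequalities stating that (1) leaves a policy unchanged are continuous in the signal, so they hold in the limit. ∎

For the converse we need to know what a single player can do. If the policies and signals of a player are periodic, summing (2) over a period gives $\sum\gamma_l=2\sum y_l\Delta\mu_l$. So a player who keeps moving has $\sum y_l\Delta\mu_l>0$. We will show that, for distinct signals, policy iteration obeys no other constraint.

We first work with *decision trees*. These are finite rooted trees whose leaves are labeled by affine functions of $y$. A policy $\sigma$ selects one child at every inner node. The value $V_v^\sigma$ of a node $v$ is the label of the leaf reached from $v$. An update with signal $y$ lets all inner nodes simultaneously select a child $w$ minimizing $V_w^\sigma(y)$.

Fix $N\ge3$ and distinct real numbers $\eta_l$, $l\in\mathbb Z_N$. A sequence $(f_l)_{l\in\mathbb Z_N}$ of affine functions is *realizable* if there are a tree and policies $(\sigma_l)_{l\in\mathbb Z_N}$ with two properties. The root has value $f_l$ under $\sigma_l$. At every inner node, $\sigma_{l+1}$ selects the unique child $w$ minimizing $V_w^{\sigma_l}(\eta_l)$.

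**Lemma 2.** *If $f_{l+1}(\eta_l)<f_l(\eta_l)$ for all $l\in\mathbb Z_N$, then $(f_l)$ is realizable.*

*Proof.* We use three rules.

- A single leaf realizes any sequence that does not depend on $l$.
- If $(w_l)$ is realizable, so is $(\psi+Mw_l)$ for any affine $\psi$ and $M>0$. Apply the same map to all labels.
- Suppose that $w^1,\dots,w^m$ are realizable and that, for each $l$, a unique index $a(l)$ minimizes $w_l^a(\eta_l)$. Placing the trees under a new root realizes $l\mapsto w_l^{a(l-1)}$. We call this sequence their *join*.

A *mask* for $\mathcal C\subseteq\mathbb Z_N$ is a realizable sequence $w$ with $w_l(\eta_l)>0$ for $l\in\mathcal C$ and with $w_l$ identically zero for $l\notin\mathcal C$. We build masks in three ways.

(a) *If $\eta_{j-1}$ is the largest signal, then $\{j\}$ has a mask.* Choose an affine $\psi$ that is negative at $\eta_{j-1}$ and positive at all other signals. The join of $\psi$ and $0$ equals $\psi$ at time $j$ and zero at all other times.

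(b) *If $\mathcal C$ has a mask $w$, so does $\mathcal C\cup(\mathcal C+1)$.* Choose $M$ with $Mw_l(\eta_l)>1$ for all $l\in\mathcal C$. At time $l$, the join of $Mw$ and the constant $1$ equals $1$ if $l-1\in\mathcal C$ and equals $Mw_l$ otherwise.

(c) *If $\mathbb Z_N\setminus\{j-1,j\}$ has a mask $w$, so does $\{j\}$.* Choose an affine $\psi$ with $\psi(\eta_{j-1})<0<\psi(\eta_j)$. For large $M$, the number $\psi(\eta_l)+Mw_l(\eta_l)$ is negative for $l=j-1$ and positive for all other $l$. The join of $\psi+Mw$ and $0$ therefore equals $\psi+Mw_j=\psi$ at time $j$ and zero at all other times.

Starting from a mask for $\{j\}$, we apply (b) $N-3$ times and obtain a mask for $\mathbb Z_N\setminus\{j-2,j-1\}$. Then (c) gives a mask for $\{j-1\}$. Beginning with (a) and going backward around the cycle, we obtain for every $j$ a mask $w^j$ for $\mathbb Z_N\setminus\{j-1,j\}$.

Finally, join the $N$ sequences $f_j+Mw^j$, with $M$ large. At time $l$ only the indices $j=l$ and $j=l+1$ escape the penalty. The hypothesis then gives $a(l)=l+1$. Hence the join equals $f_l+Mw_l^l=f_l$ at time $l$. ∎

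The next theorem turns such a tree into a player. It also handles the initial transient of the signal, so that the cycle is reached from the protocol's own initialization.

**Theorem 2 (Realization).** *Let $(x_l)$ and $(\eta_l)$ be $N$-periodic real sequences, where $N\ge3$, the numbers $\eta_0,\dots,\eta_{N-1}$ are distinct, and*
$$\sum_{l=0}^{N-1}\eta_l\,\Delta x_l>0. \tag{7}$$
*Let $(\hat y_l)_{l\ge0}$ satisfy $\hat y_l-\eta_l\to0$. Then there is $\delta>0$ such that, for every $\zeta>0$, some player satisfying Assumption 1 and some initial policy have the following property. Whenever $|y_l-\hat y_l|\le\delta$ for all $l$, the policies generated by (1) are eventually $N$-periodic, $\liminf_l\gamma_l>0$, and $|\mu_l-x_l|\le\zeta$ for all $l\ge0$.*

*Proof.* First, we build the periodic part. Let $\gamma^*=\frac2N\sum_{l=0}^{N-1}\eta_l\Delta x_l>0$, and define
$$f_l(y)=b_l-2x_ly,\qquad b_0=0,\qquad b_{l+1}=b_l+2\eta_l\Delta x_l-\gamma^* .$$
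The sequence $(f_l)$ is $N$-periodic, and $f_l(\eta_l)-f_{l+1}(\eta_l)=\gamma^*$. By Lemma 2, it is realized by a tree $Z$ with policies $\sigma_l$.

Choose $\delta>0$ such that the finitely many strict comparisons in $Z$ persist when $\eta_l$ is replaced by any $y$ with $|y-\eta_l|\le2\delta$. Require also that $f_l(y)-f_{l+1}(y)\ge\gamma^*/2$ for these $y$. Choose $l_0$ with $|\hat y_l-\eta_l|\le\delta$ for $l\ge l_0$.

The height $h(v)$ of a node is its largest distance to a leaf below it. By induction on the height, every inner node $v$ of $Z$ agrees with $\sigma_l$ at all times $l\ge l_0+h(v)$, whatever happened earlier. Let $L$ be $l_0$ plus the height of $Z$. Then $Z$ has value $f_l$ at all times $l\ge L$.

Second, we cover the times up to $L$. All admissible signals lie in a compact interval $Y$. Choose functions $\phi_j(y)=b_j'-2x_jy$ for $0\le j\le L$ and constants $c_1,\dots,c_L$ such that, on $Y$,
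$$c_1>\dots>c_L>\phi_0>\dots>\phi_L>\text{every label of }Z.$$
Let $T$ be $Z$ or one of the leaves $\phi_j$. Put $T[0]=T$. Let $T[k]$ have a new root whose children are $T[k-1]$ and a leaf labeled $c_k$, with the leaf selected initially. By induction on $k$, the value of $T[k]$ is $c_k$ at times $l<k$ and is the value of $T$ at times $l\ge k$. This timer is a simple relative of the deceleration lanes of Friedmann (2009) and Fearnley (2010).

The root of our final tree has the children
$$\phi_0,\quad\phi_1[0],\quad\phi_2[1],\quad\dots,\quad\phi_L[L-1],\quad Z[L],$$
and it initially selects $\phi_0$. The best child is $\phi_{l+1}[l]$ at a time $l<L$ and is $Z[L]$ afterward. So the root has value $\phi_l$ for $l\le L$ and value $f_l$ for $l>L$. This value always has slope $-2x_l$, and the policies are eventually $N$-periodic.

Third, we convert the tree into an MDP. Insert one-child nodes so that all leaves have the same depth. The states are the nodes, together with an extra state $\lambda'$ for each leaf $\lambda$. At an inner node, an action moves to the chosen child with reward zero. A leaf $\lambda$ moves to $\lambda'$. From $\lambda'$ the chain restarts at a node drawn from a distribution $\nu$, which is positive on all nodes and gives the root mass $1-\zeta'$.

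The mean time between restarts is $\theta=\sum_v\nu(v)(h(v)+2)$ under every policy. If $\lambda$ has label $b-2xy$, we give $\lambda$ and $\lambda'$ rewards $r$ and $r'$ with
$$r+r'=\theta x,\qquad r^2+r'^2=\theta b+C.$$
The constant $C$ is common to all leaves and is large enough that real solutions exist.

The restarts make the chain irreducible under every policy. A leaf selected by its parent lies on cycles of lengths 2 and 3, so the chain is also aperiodic. The total cost from $v$ until the next restart is $\theta V_v^\sigma(y)+(h(v)+2)y^2+C$. The renewal-reward formula and the Poisson equation give
$$J^\sigma(y)=y^2+\frac C\theta+\sum_v\nu(v)V_v^\sigma(y),\qquad
g(v)=\theta V_v^\sigma(y)+(h(v)+2)\big(y^2-J^\sigma(y)\big)+\text{const}.$$
Siblings have the same height, so (1) is exactly the tree update. Comparing coefficients of $y$ in the first formula gives $\mu_l=x_l+O(\zeta')$ for all $l$. The same formula gives $\gamma_l\ge\gamma^*/2-O(\zeta')$ for $l>L$. The implied constants depend only on the labels and on $Y$, so a small $\zeta'$ completes the proof. ∎

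We now close the loop. The convexity argument below is that of Megretski and Treil (1993) for shift-invariant quadratic forms.

**Lemma 3.** *If $G$ has no zero row, then the protocol has a certificate or it cycles.*

*Proof.* For bounded $x:\mathbb Z\to\mathbb R^n$, put $(\mathcal Lx)_l=Gx_l-\sum_{k\ge1}E_k\Delta x_{l-k}$. For finitely supported $x$, define $A(x)\in\mathbb R^n$ by
$$A_i(x)=\sum_l(\mathcal Lx)_{i,l}\,\Delta x_{i,l}.$$

*Case 1: no $A(x)$ has all coordinates positive.* We have $A(tx)=t^2A(x)$. Also $(\mathcal Lx)_l\to0$ as $|l|\to\infty$, so $A(x+x'_{\cdot-m})\to A(x)+A(x')$ as $m\to\infty$. The closure of the range of $A$ is therefore a convex cone, and it misses the open positive orthant. Separation gives a nonzero $d\ge0$ with $d^\top A(x)\le0$ for all $x$. By (5), this reads
$$\sum_l\Delta x_l^\top\Omega x_l\le Q(\Delta x). \tag{8}$$

Let $x$ traverse the triangle $0\to v\to w\to0$ in $m$ equal steps per side. Since $\Omega$ is antisymmetric, the left side of (8) is $w^\top\Omega v$. The right side is $O(1/m)$, because $Q$ is a bounded form on $\ell^2$. Hence $w^\top\Omega v\le0$ for all $v,w$, and $\Omega=0$.

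Now (8) gives $Q(\xi)\ge0$ for every finitely supported $\xi$ with sum zero. Such sequences are dense in $\ell^2$, so $Q\ge0$. Its Hermitian extension to complex sequences is then nonnegative too. Testing it on $\xi_l=vz^{-l}/\sqrt m$ for $0\le l<m$, and letting $m\to\infty$, gives $v^*\Phi(z)v\ge0$. Thus $d$ is a certificate.

*Case 2: some $A(x^0)$ has all coordinates positive.* Let $x_l=\sum_jx^0_{l-jN}$ and $\eta=\mathcal Lx$. Both sequences are $N$-periodic, and
$$\sum_{l=0}^{N-1}\eta_{i,l}\Delta x_{i,l}=\sum_{l\in\mathbb Z}\eta_{i,l}\Delta x^0_{i,l}\longrightarrow A_i(x^0)\qquad(N\to\infty).$$
So (7) holds in every coordinate when $N$ is large.

We next make the signals distinct. Let $z$ be the $N$th root of unity with argument $2\pi/N$. The operator $\mathcal L$ maps the sequence $vz^{-l}$ to $Hvz^{-l}$, where $H=G-(z^{-1}-1)\sum_kE_kz^k$. For large $N$, the matrix $H$ is close to $G$ and has no zero row. Hence, for each $i$ and each pair $l\not\equiv l'\pmod N$, the functional $x\mapsto(\mathcal Lx)_{i,l}-(\mathcal Lx)_{i,l'}$ is nonzero on real $N$-periodic sequences. A small perturbation of $x$ therefore makes the $N$ signals of each player distinct and preserves (7).

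Let $\hat y_l$ be the output of (3) for the input $x_0,x_1,\dots$. Then
$$\hat y_l-\eta_l=\sum_{k>l}E_k\Delta x_{l-k}+R_lx_0\to0.$$
Apply Theorem 2 in each coordinate, and let $\delta$ be the smallest of the $n$ tolerances. By Assumption 2, there is $K>0$, depending only on the protocol, such that
$$|y_l-\hat y_l|_\infty\le K\max_{m\le l}|\mu_m-x_m|_\infty .$$
Form a game from the $n$ players that Theorem 2 provides for $\zeta=\delta/K$.

Suppose that all signals before time $l$ are within $\delta$ of $\hat y$. The policies up to time $l$ depend only on these signals, so $|\mu_m-x_m|_\infty\le\zeta$ for $m\le l$. It follows that $|y_l-\hat y_l|_\infty\le\delta$. By induction this holds for all $l$, and Theorem 2 shows that the protocol cycles. ∎

We call $G$ *irreducible* if the directed graph of its nonzero entries is strongly connected.

**Theorem 3.** *A protocol with irreducible $G$ is safe if and only if (4) holds for some $d>0$. If it is not safe, it cycles.*

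*Proof.* Every certificate satisfies $d_iG_{ij}=d_jG_{ji}$. Thus $d_i>0$ and $G_{ij}\ne0$ imply $d_j>0$, and irreducibility gives $d>0$. The result follows from Theorem 1 and Lemma 3. ∎

**Remark 1.** The proof of safety in Theorem 1 uses only $\gamma_{i,l}\ge0$. Hence a protocol with irreducible $G$ that is safe for (1) is safe for every rule that does not increase the pseudo variance, including rules that let players skip iterations.

For exact protocols, the criterion becomes rigid.

**Theorem 4.** *An exact protocol is safe if and only if $E_k=e_k\Pi$ for real numbers $e_k$ satisfying*
$$\varphi(\omega):=1+2\sum_{k\ge1}e_k\cos k\omega\ge0\qquad\text{for all }\omega. \tag{9}$$
*In that case $|e_1|<1$. Consequently, every exact local protocol on an incomplete graph cycles.*

*Proof.* The matrix $D\Pi$ is symmetric only when $d$ is a multiple of $\mathbf 1$. If $\mathbf 1$ is a certificate, Lemma 1 gives $E_kv=E_k^\top v=0$ for all $v\perp\mathbf 1$, so $E_k=e_k\Pi$. For matrices of this form, $\Phi(z)=\varphi(\arg z)\Pi$. The equivalence now follows from Theorem 3.

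The function $\varphi$ is continuous and nonnegative with average one. So $1\pm e_1$, which is the average of $(1\pm\cos\omega)\varphi(\omega)$, is positive. Therefore $G-E_1=(1-e_1)\Pi$ has no zero entry, and locality forces the graph to be complete. ∎

Condition (9) says that $1,e_1,e_2,\dots$ is the autocorrelation sequence of a stationary process. Table 1 applies it to four rules for a common signal, started with $y_0=\bar\mu_0$ and $\bar\mu_l=\bar\mu_0$ for $l<0$. In the first two rows, $\varphi$ is the Poisson kernel and the Fejér kernel, respectively. The stopping claims follow from Theorem 1.

**Table 1.** Four rules for a common signal.

| Rule | Tracking error | Behavior |
|---|---|---|
| $y_l=(1-\alpha)y_{l-1}+\alpha\bar\mu_l$, $0<\alpha<2$ | $e_k=(1-\alpha)^k$ | stops in every game |
| average of the last $m$ team means | $e_k=\max(1-k/m,0)$ | stops in every game |
| $y_l=\bar\mu_l+\alpha(\bar\mu_l-\bar\mu_{l-1})$ | $e_1=-\alpha$, other $e_k=0$ | stops in every game if $-\frac12\le\alpha\le\frac12$, cycles otherwise |
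| $y_l=(1-\alpha)y_{l-1}+\alpha\bar\mu_{l-1}$, $0<\alpha\le1$ | $e_k=(1-\alpha)^{k-1}$ | cycles for every $\alpha$ |

Theorem 4 also settles the consensus rule $y_l=W(y_{l-1}+\mu_l-\mu_{l-1})$, $y_0=W\mu_0$, where $W$ is doubly stochastic and $W^k\to\Pi$. Here $E_1=\Pi-W$ annihilates $\mathbf 1$, so the rule cycles unless $W=\Pi$. Running many gossip rounds per iteration does not help unless they compute the average exactly.

**Remark 2.** The failure in the last row of Table 1 is due to the single improvement step. Suppose that each player instead adopted a fixed minimizer of the pseudo variance for each signal. The mean of a minimizer of $q-2y\mu$ is nondecreasing in $y$, and that rule gives nonnegative weights to past team means. By induction $\bar\mu_l$ would be monotone, and hence eventually constant. So Theorem 3 cannot be proved with players who respond optimally to each signal.

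A safe local protocol on an incomplete graph must therefore give up exactness. We say that a protocol has *bias at most $\varepsilon$* if $G\mathbf 1=\mathbf 1$ and $\|G-\Pi\|\le\varepsilon$. Its signals at rest then satisfy
$$\sum_i(y_i-\bar\mu^u)^2\le\varepsilon^2\sum_i(\mu_i^{u_i}-\bar\mu^u)^2\le\varepsilon^2J^u .$$
Its *response time* $\tau$ is the least $k\ge1$ such that $\|E_j\|\le\frac12$ for all $j\ge k$. Without the safety requirement, relaying all means along shortest paths achieves bias zero with response time at most the diameter. The next theorem shows that safety is much more expensive.

**Theorem 5.** *Let $I_1$ and $I_2$ be sets of at least $\beta n$ players each, at graph distance greater than an integer $h\ge1$. If $0<\varepsilon\le\beta^2/100$, every safe local protocol with bias at most $\varepsilon$ satisfies*
$$\tau\ge\frac{\beta h}{10\sqrt\varepsilon}.$$

*Proof.* Since $G\mathbf 1=\mathbf 1$, Lemma 3 gives a certificate $d$. Normalize it by $\sum_id_i=n$.

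First, we show that $d$ is nearly uniform. Symmetry gives $G^\top d=DG\mathbf 1=d$, so
$$|d-\mathbf 1|=|(G-\Pi)^\top d|\le\varepsilon|d|.$$
As $\beta\le\frac12$, we obtain $|d|\le1.01\sqrt n$ and $d(I_j):=\sum_{i\in I_j}d_i\ge\beta n-1.01\varepsilon n\ge0.99\beta n$.

Second, we use the shift-invariant semi-inner product $\langle\cdot,\cdot\rangle$ defined by $Q\ge0$, with seminorm $|\cdot|_Q$. Let $[v]_k$ be the sequence equal to $v$ at time $k$ and zero elsewhere, and put $\partial_kv=[v]_k-[v]_0$. Then
$$\langle\partial_kv,\partial_kw\rangle=v^\top D(G-E_k)w+w^\top D(G-E_k)v. \tag{10}$$
Let $a_j=n\mathbf 1_{I_j}/d(I_j)$. Each vector $v\in\{a_1-a_2,\ a_1-\mathbf 1\}$ satisfies $d^\top v=0$ and $|v|_\infty\le1/(0.99\beta)$. Hence
$$|[v]_0|_Q^2=(Dv)^\top(G-\Pi)v\le\varepsilon|d|\sqrt n\,|v|_\infty^2\le s^2,\qquad s:=1.02\sqrt{\varepsilon n}/\beta .$$
By locality and (10), $\partial_ha_1$ and $\partial_ha_2$ are orthogonal. Therefore $|\partial_ha_1|_Q\le|\partial_h(a_1-a_2)|_Q\le2s$, and so $|\partial_h\mathbf 1|_Q\le4s$. Shift invariance and the triangle inequality give $|\partial_{mh}\mathbf 1|_Q\le4ms$ for every $m\ge1$.

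Finally, take $m=\lceil\tau/h\rceil$. By (10),
$$|\partial_{mh}\mathbf 1|_Q^2=2\big(n-d^\top E_{mh}\mathbf 1\big)\ge0.99n.$$
The two estimates give $m\ge\beta/(5\sqrt\varepsilon)\ge2$. Hence $\tau>(m-1)h\ge mh/2$, which is the stated bound. ∎

To attain this order, let $\Lambda$ be the graph Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and let $\chi=\lambda_n/\lambda_2$. We compute the signal by a second-order Richardson iteration (Golub and Varga, 1961). Its input is spread over two iterations, with weights chosen to make the tracking error an autocorrelation sequence.

> **Algorithm 1.** Team variance policy iteration without a coordinator.
>
> **Initialization.** Put $B=I+\Lambda/(\varepsilon\lambda_2)$, $\kappa=1+\chi/\varepsilon$ and $\rho=1-\kappa^{-1/2}$. Choose any initial policy, and set $y_{-1}=y_{-2}=\mu_{-1}=0$.
>
> **Signal update.** In iteration $l$, each player evaluates its own mean, receives its neighbors' previous signals, and computes its coordinate of
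> $$y_l=(1+\rho^2)(I-B/\kappa)\,y_{l-1}-\rho^2y_{l-2}+(\mu_l+\rho^2\mu_{l-1})/\kappa .$$
>
> **Policy improvement.** Each player applies (1) with its own signal.

**Theorem 6.** *For every connected graph and every $\varepsilon>0$, the protocol of Algorithm 1 is local, has bias at most $\varepsilon$, and has response time at most $\lceil3\sqrt{1+\chi/\varepsilon}\,\rceil$. In every game the policies stop changing after finitely many iterations, and each final policy minimizes the player's pseudo variance at its limiting signal.*

*Proof.* Locality is clear. Consider an eigenvector of $B$ with eigenvalue $s\in[1,\kappa]$, and put $w=1-s/\kappa$. The response at time $k$ to a unit step at time 1 is $(1-e_k)/s$, where
$$e_0=1,\qquad e_1=w,\qquad e_k=(1+\rho^2)w\,e_{k-1}-\rho^2e_{k-2}.$$
We have $0\le w\le1-(1-\rho)^2<2\rho/(1+\rho^2)$. So $(1+\rho^2)w=2\rho\cos\vartheta$ for some $\vartheta\in(0,\pi/2]$, and both characteristic roots have modulus $\rho$. Solving the recursion gives
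$$e_k=\rho^k\Big(\cos k\vartheta+\frac{1-\rho^2}{1+\rho^2}\cot\vartheta\,\sin k\vartheta\Big),\qquad
|e_k|\le\Big(1+\frac{2k}{\sqrt\kappa}\Big)\exp\Big(-\frac k{\sqrt\kappa}\Big).$$
Thus Assumption 2 holds with $G=B^{-1}$, and $E_k$ is symmetric with eigenvalues $e_k/s$. These are smaller than $\frac12$ in absolute value for $k\ge3\sqrt\kappa$. Also $B\mathbf 1=\mathbf 1$, and $s\ge1+1/\varepsilon$ on $\mathbf 1^\perp$, so the bias is at most $\varepsilon$.

It remains to check (4) with $d=\mathbf 1$. We have
$$F(z):=\sum_{k\ge0}e_kz^k=\frac{1-\rho^2wz}{P(z)},\qquad P(z)=1-(1+\rho^2)wz+\rho^2z^2 .$$
For $|z|=1$, the corresponding eigenvalue of $\Phi(z)$ is
$$\frac{2\operatorname{Re}F(z)-1}{s}=\frac{|F(z)|^2-|F(z)-1|^2}{s}=\frac{(1-\rho^4)(1-w^2)}{s\,|P(z)|^2}>0 .$$
So $\Phi$ is uniformly positive definite. Since $G$ is invertible, case (ii) of Theorem 1 applies. ∎

On large paths, cycles and square grids, Theorem 5 applies with $\beta$ constant and $h$ of the order of the diameter, which is also the order of $\sqrt\chi$. On large bounded-degree expanders, it applies with $\beta$ constant and $h=1$, and $\chi$ is bounded. For all these families and all $\varepsilon$ below a constant, the optimal response time of a safe local protocol is therefore $\Theta(\sqrt{\chi/\varepsilon})$.

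The factor $\sqrt\chi$ is familiar from distributed convex optimization, where lower bounds also use two distant sets of nodes (Scaman et al., 2017). The factor $\varepsilon^{-1/2}$ comes from safety. It is present on every fixed incomplete graph, as the choice $\beta=1/n$, $h=1$ shows.

## 4 Numerical Experiment

The games built in Lemma 3 depend on the protocol and may be large. For a standard protocol, a very small game can already cycle.

Consider three microgrids on the path $1$–$2$–$3$. Each has a single state and chooses the power $a\in\{-1,0,1\}$ that it exchanges with the main grid, with reward $a$. Rule (1) then selects the action nearest to the signal. We start from $\mu_0=(1,0,-1)^\top$. With the exact team mean, all players choose $0$ after one iteration, and the algorithm stops with team variance zero.

Now use dynamic average consensus in the form
$$y_l=Wy_{l-1}+\mu_l-\mu_{l-1},\qquad y_0=\mu_0,\qquad W=I-\Lambda/3 .$$
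By symmetry, $\mu_l=m_l\mu_0$ and $y_l=t_l\mu_0$, where $t_l=\frac23t_{l-1}+m_l-m_{l-1}$ and $m_{l+1}$ is the action nearest to $t_l$. Table 2 lists the first iterations.

**Table 2.** Policy iteration with a consensus signal.

| $l$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
| $m_l$ | 1 | 1 | 1 | 0 | −1 | −1 | −1 | −1 | 0 |
| $t_l$ | 1 | 0.667 | 0.444 | −0.704 | −1.469 | −0.979 | −0.653 | −0.435 | 0.710 |
| team variance | 2 | 2 | 2 | 0 | 2 | 2 | 2 | 2 | 0 |

This pattern continues forever. If $m_l=1$ and $t_l\in[0.43,0.45]$, the next five actions are $0,-1,-1,-1,-1$, and
$$-t_{l+5}=(120-32t_l)/243\in[0.43,0.45].$$
By symmetry the policies have period 10. The team reaches the global optimum every five iterations and leaves it at once, although the true team mean is zero throughout. By Theorem 6, Algorithm 1 cannot cycle on this game or any other.

## 5 Conclusion

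We have characterized the linear protocols that can replace the team mean in decentralized team variance optimization. The criterion is necessary as well as sufficient because policy iteration can realize every generic cycle with positive total improvement. An exact protocol must have a common tracking error and must deliver fresh information from every player to every other in each iteration. A local protocol must accept a bias, and its response time then grows as the inverse square root of that bias.

The results concern linear time-invariant protocols in which players improve in every iteration. They do not exclude halting all players until an exact average has been computed, which reproduces the original algorithm at the cost of a network-wide exchange per iteration. Two questions remain open: how the criterion changes when the players have a fixed number of states, and which graph parameter governs the optimal response time on general networks.

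## References

Angeli, D. (2006). Systems with counterclockwise input-output dynamics. *IEEE Transactions on Automatic Control* 51.

Bertsekas, D. P., and Tsitsiklis, J. N. (1989). *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

Bertsekas, D. P., and Tsitsiklis, J. N. (1996). *Neuro-Dynamic Programming*. Athena Scientific.

Cao, X.-R. (2007). *Stochastic Learning and Optimization: A Sensitivity-Based Approach*. Springer.

Fearnley, J. (2010). Exponential lower bounds for policy iteration. *ICALP*. arXiv:1003.3418.

Friedmann, O. (2009). An exponential lower bound for the parity game strategy improvement algorithm as we know it. *LICS*.

Golub, G. H., and Varga, R. S. (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numerische Mathematik* 3.

Grammatico, S. (2017). Dynamic control of agents playing aggregative games with coupling constraints. *IEEE Transactions on Automatic Control* 62. arXiv:1609.08962.

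Hu, J., and Xia, L. (2025). Mean-variance team stochastic games: Policy optimization and multi-agent reinforcement learning. arXiv:2503.22779.

Khong, S. Z., Zhao, D., and Lanzon, A. (2024). Converse negative imaginary theorems. *Automatica*.

Koshal, J., Nedić, A., and Shanbhag, U. V. (2016). Distributed algorithms for aggregative games on graphs. *Operations Research* 64.

Lanzon, A., and Petersen, I. R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Transactions on Automatic Control* 53.

Martins, N. C., Certório, J., and Hankins, M. S. (2024). Counterclockwise dissipativity, potential games and evolutionary Nash equilibrium learning. Preprint.

Megretski, A., and Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *Journal of Mathematical Systems, Estimation, and Control* 3.

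Parise, F., Grammatico, S., Gentile, B., and Lygeros, J. (2015). Network aggregative games and distributed mean field control via consensus theory. arXiv:1506.07719.

Scaman, K., Bach, F., Bubeck, S., Lee, Y. T., and Massoulié, L. (2017). Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*.

Xia, L. (2020). Risk-sensitive Markov decision processes with combined metrics of mean and variance. *Production and Operations Management* 29.

Xia, L. (2025). Team variance optimization of $n$-player stochastic games with separately controlled chains. arXiv:2507.22335.

Xia, L., and Ma, S. (2023). Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710.

Zhang, S., Liu, B., and Whiteson, S. (2021). Mean-variance policy iteration for risk-averse reinforcement learning. *AAAI*. arXiv:2004.10888.

Zhong, H., and Ye, Y. (2026). Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy. arXiv:2609.40147.

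Zhu, M., and Martínez, S. (2010). Discrete-time dynamic average consensus. *Automatica* 46.
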